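# Equal Halves or a Slow Takeover: Sizes of the Two Clusters in Causal Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-cluster regime of causal attention studied by Nguyen et al. (NeurIPS 2026), tokens gather at the two poles of the leading eigendirection of the value matrix. We ask how many tokens go to each pole, and at what depth this is decided. We treat a rank-one head with independent uniform tokens, in every dimension and at every inverse temperature $\beta>0$. Almost surely, either each cluster has density $1/2$ or one cluster is finite, and both outcomes have positive probability. In the first case, the first $L$ tokens settle by depth $O(\log L)$. In the second, they settle at a depth between $L^{\alpha_--o(1)}$ and $L^{\alpha_++o(1)}$, where $\alpha_-<\alpha_+$ solve explicit equations and are of order $e^{2\beta}$ for large $\beta$. Each exponent is attained with positive probability. The proofs rest on a bound for the time a moving unstable equilibrium can hold a token, and on an entropy inequality that runs along the token sequence.

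## 1 Introduction

A Transformer [1] updates a sequence of tokens through many layers of self-attention. If depth is treated as time, the tokens become interacting particles on a sphere. These particles tend to cluster [2], sometimes after a metastable phase that is exponentially long in the inverse temperature [3].

Generative models use causal attention, in which a token sees only itself and its predecessors. Karagodin et al. [4] proved collapse to one cluster for the identity value matrix. They conjectured that distinct positive value eigenvalues lead to two antipodal clusters. Nguyen et al. [5] proved recurrence to the two poles under a block condition on the query–key matrix, and Yi [6] showed that the conjecture fails for general queries and keys. These works concern the locations of the clusters. We study their sizes.

| Work | Parameters | Initial data | Results |
|---|---|---|---|
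| [4] | $V=I$, general $Q,K$ | Almost all | One cluster |
| [5] | Diagonal $V(t)$, block $Q^\top K$ | Non-exceptional | Recurrence to the poles |
| [6] | Positive spectrum, chosen $Q,K$ | Open sets | Attractors off the poles |
| [7] | Symmetric $V$, $Q=K=I$ | Near the poles | Linear stability in terms of cluster sizes |
| Ours | Rank-one head, all $\beta>0$ | Infinite i.i.d. sequence | Limiting sizes and sharp depth exponents |

*Table 1: Results on clusters under the causal mask.*

### 1.1 Background – Causal Attention Dynamics and the Question of Cluster Sizes

The tokens $x_n(t)\in\mathbb S^{d-1}$, $d\ge2$, solve
$$
\dot x_n=\mathbf P_{x_n}\Big(\sum_{j\le n}a_{nj}Vx_j\Big),\qquad a_{nj}=\frac{e^{\beta\langle Qx_n,Kx_j\rangle}}{\sum_{k\le n}e^{\beta\langle Qx_n,Kx_k\rangle}},\tag{1}
$$
where $\mathbf P_xy=y-\langle x,y\rangle x$. The system is triangular, so it makes sense for an infinite sequence.

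In [5], a token is pictured as a ball on a hill whose summit moves. The limiting position of the summit depends on the numbers $N_1,N_2$ of earlier tokens at the two poles. Those numbers are taken as given there, but the dynamics itself produces them.

**Question 1.1.** For a long random sequence, which proportions $N_1/(N_1+N_2)$ occur, and at what depth are they reached?

A larger cluster attracts more tokens, so one might expect a continuum of limits, as in Pólya's urn. We find only three in the following setting.

**Assumption 1.2 (Rank-one head and random tokens).** We have $Q^\top K=V=\xi\xi^\top$ for a unit vector $\xi$, and $\beta>0$. The points $x_n(0)$, $n\ge1$, are independent and uniform on $\mathbb S^{d-1}$.

This assumption is in force everywhere except in Theorem 4.2. For $d=2$ the weights are the case $m_0=\lambda_1=1$, $m_1=\lambda_2=0$ of [5, Assumption 4.1].

### 1.2 Our main contributions

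- **Three possible proportions.** The fraction of tokens converging to $\xi$ tends to $0$, $1/2$ or $1$. If it is not $1/2$, the smaller cluster is finite (Theorem 2.2).
- **Short transit times.** Up to any depth polynomial in $n$, token $n$ spends only a time $n^{o(1)}$ away from the poles (Theorem 3.1).
- **Polynomial metastability.** When one cluster is finite, the first $L$ tokens still split evenly between the hemispheres up to a depth polynomial in $L$. We find the smallest and the largest exponent of the settling depth (Theorem 4.1).

**Difficulties from previous approaches.** Induction on the token, as in [5], lets the predecessors converge before the next token is examined. This cannot determine which pole a token chooses, because late tokens move long before early ones have settled. Mean-field estimates at fixed depth cannot determine it either, since they see an even split in every outcome.

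**Our new approach.** We first prove that tokens can be rounded to the nearest pole with a small integrated error. We then treat the token index as the evolution variable. An entropy inequality in this variable gives the sizes, and comparison with power laws gives the depth.

**Organization.** Sections 2–4 state the results on sizes, transit times and depth. The appendices contain related work and all proofs.

## 2 Cascade Mechanism and the Sizes of the Two Clusters

Write
$$q=e^{-2\beta},\qquad u_n=\langle x_n,\xi\rangle,\qquad z_n=\operatorname{artanh}u_n,\qquad w_n=1-u_n^2.$$
Then (1) reduces to
$$
z_n'=m_n:=\frac{\sum_{j\le n}u_je^{\beta u_nu_j}}{\sum_{j\le n}e^{\beta u_nu_j}}.\tag{2}
$$
We begin with a preliminary result, whose proof adapts the instability argument of [5].

**Proposition 2.1 (Convergence).** Almost surely, every $z_n(t)/t$ has a nonzero limit as $t\to\infty$. If $s_n$ is its sign, then $x_n\to s_n\xi$ and
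$$g_n:=\#\{j\le n:s_j=s_n\}-q\,\#\{j\le n:s_j\ne s_n\}>0.$$

Let $P_n$ and $M_n$ count the plus and minus signs among $s_1,\dots,s_n$. If $qP_n\ge M_n+1$, then $g_{n+1}>0$ forces $s_{n+1}=+1$. The inequality then persists, so all later signs are plus. We call this event, or its mirror image, a *cascade*. Consequently, if both clusters are infinite, then
$$qP_n<M_n+1\quad\text{and}\quad qM_n<P_n+1\qquad\text{for all }n.\tag{3}$$
These inequalities allow every density strictly between $q/(1+q)$ and $1/(1+q)$. Only one of them occurs.

**Theorem 2.2 (Equal halves or a finite cluster).** Almost surely, $P_L/L$ converges to $0$, $1/2$ or $1$. If the limit is $0$ or $1$, one cluster is finite. Each of the three limits has positive probability.

Intuitively, most tokens first go to the nearer pole, which gives an even split. Moving a positive fraction of them later requires an imbalance that lasts a long time. The entropy inequality shows that this is incompatible with (3).

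## 3 How Long a Moving Hilltop Can Hold a Token

The hilltop seen by token $n$ moves whenever its predecessors do. It may change direction many times, and a whole group of tokens could in principle travel with it. We measure the time spent away from the poles by
$$D_n(t)=\int_0^tw_n(t')\,dt'.$$

**Theorem 3.1 (Short transit times).** For every $\varepsilon\in(0,1/2)$ there is an almost surely finite random variable $\Gamma$ such that
$$D_n(t)\le\Gamma n^\varepsilon\log(2+t)\qquad\text{for all }n\ge1,\ t\ge0.$$

Theorem 3.1 of [5] says that a hilltop which slows down holds at most one trajectory forever. The present bound is quantitative and covers all tokens at once.

The idea is that a token in transit is sensitive to its initial position, at a rate proportional to the variance of the tokens it sees. This sensitivity grows at most linearly on average. A pigeonhole argument over scales shows that a large group cannot be in transit unless some of its members see enough variance.

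## 4 Polynomial Depth of the Takeover

Fix $\kappa\in(0,1)$ and define the settling depth
$$T_L=\inf\{t\ge0:\ s_nu_n(t')\ge\kappa\ \text{ for all } n\le L,\ t'\ge t\}.$$
Put
$$f(p)=\frac{qp-(1-p)}{qp+(1-p)},\qquad I_\gamma(a)=\int_0^1f\big(1-\gamma+\gamma y^{1/a}\big)\,dy,$$
where $a>0$ and $q/(1+q)<\gamma\le1$.

As $a$ increases, $I_\gamma(a)$ increases strictly from $f(1-\gamma)<0$ to $1$. It is jointly continuous and strictly decreasing in $\gamma$. Hence it has a unique zero $\alpha(\gamma)$, which is continuous and strictly increasing in $\gamma$. Set $\alpha_-=\alpha(1/2)$ and $\alpha_+=\alpha(1)$. Explicitly,
$$\int_0^1\frac{r-\tanh\beta}{1-r\tanh\beta}\,r^{\alpha_--1}dr=0,\qquad\int_0^1\frac{qr-(1-r)}{qr+(1-r)}\,r^{\alpha_+-1}dr=0.$$

**Theorem 4.1 (Settling depth).** Almost surely:

1. If both clusters are infinite, then $T_L=O(\log L)$.
2. If one cluster is finite, then $L^{\alpha_--o(1)}\le T_L\le L^{\alpha_++o(1)}$.
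3. In either case, suppose $t_L\to\infty$ and $t_L\le L^b$ with $b<\alpha_-$. Then at depth $t_L$, all but $o(L)$ of the first $L$ tokens satisfy $\operatorname{sgn}u_n(t_L)=\operatorname{sgn}u_n(0)$.

Moreover, each of the events $T_L=L^{\alpha_-+o(1)}$ and $T_L=L^{\alpha_++o(1)}$ has positive probability.

A cascade is slow because a minority token keeps approaching the wrong pole while it waits. When that pole becomes unstable, the token must undo all of this approach. If token $j$ switches at time $j^a$, the balance between approach and escape is $I_\gamma(a)=0$, where $\gamma$ is the fraction of tokens to be converted. The value $\gamma=1/2$ describes a cascade invading the even split. The value $\gamma=1$ describes a cascade that reverses an earlier one.

For $\tanh\beta=1/2$, the equations give $\alpha_-\approx0.78$ and $\alpha_+\approx2.27$. As $\beta\to\infty$, the substitution $y=e^{-x}$ and dominated convergence give $\alpha(\gamma)\sim c_*\gamma e^{2\beta}$. Here $c_*\approx0.61$ solves $\int_0^\infty\frac{c-x}{c+x}e^{-x}dx=0$.

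The delay depends on the absence of transverse forcing between tokens.

**Theorem 4.2 (Sharpness of the rank condition).** Let $d=2$, $\xi=(1,0)$ and $V=\operatorname{diag}(1,\lambda)$ with $0<\lambda<1$. Let $Q,K$ be arbitrary. There is $k$ with the following property. If all tokens start in the open upper half-circle and the first $k$ start in the open first quadrant, then all tokens converge to $\xi$ and $T_L=O(\log^2L)$.

By contrast, take the rank-one head and uniform data conditioned in the same way, with $k\ge1/q$. Reflection into the upper half-circle does not change $u_n$, so Theorem 4.1 gives $T_L\ge L^{\alpha_--o(1)}$.

**Remark 4.3 (Limitations).** Assumption 1.2 is an idealization. We do not know whether Theorem 2.2 extends to value matrices of higher rank. We also do not prove that the exponent of a cascade almost surely equals one of the two extreme values.

## 5 Conclusion

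For a rank-one head with random tokens, the two clusters are either equal in density or one of them is finite. A cascade begins within a finite prefix, but the depth it needs to reach $L$ tokens is polynomial in $L$, with an exponent that depends on the sample. An even split observed at a smaller depth therefore need not reflect the limiting configuration.

---

# Appendix

## A Related Works

**Stability of antipodal states.** Altafini [8] and Kuehn and Yoon [9] express the linear stability of two-pole states through the cluster sizes for unmasked attention. The masked rates appear in [6, 7], and $g_n>0$ is the corresponding stability condition. Yi [6] also proves almost-everywhere convergence for two planar tokens with hyperbolic equilibria, by an argument close to that of Proposition 2.1. These results do not say which of the many stable states a long random sequence selects.

**Long contexts.** Duerinckx et al. [10] prove a quantitative mean-field limit for a causal attention model. Lemma H.2 is an elementary fixed-depth estimate of this general kind. The metastable times of [3] are large because $\beta$ is large. Ours diverge with $L$ at every fixed $\beta$.

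**Cascades and delay.** The word cascade comes from sequential social learning [11, 12]. The balance between approach and escape is the delayed loss of stability of slow–fast systems [13]. The equation $I_\gamma(a)=0$ plays the role of the characteristic equation of a divide-and-conquer recurrence [14]. None of these results is used in the proofs.

## B Setting

Constants $c,C>0$ depend only on $\beta$ and $d$ unless stated otherwise. The threshold in "for large $n$" may depend on the sample. We use the symmetry $z\mapsto-z$ freely.

We have $|m_n|\le1$ and $q/n\le a_{nj}\le1/(qn)$. Define
$$S_n=\frac1n\sum_{j\le n}u_j,\qquad A_n=\frac1n\sum_{j\le n}w_j,\qquad v_n=\frac1n\sum_{j\le n}(u_j-S_n)^2.$$
Then $v_n+A_n+S_n^2=1$. Let $p_n(t)$ be the fraction of $j\le n$ with $u_j(t)>0$, and set $\operatorname{sgn}0=-1$.

**Rounding to the poles.** The derivative of $m_n$ in $u_j$ is $O(1/n)$ for $j<n$ and $O(1)$ for $j=n$. Also $|u_j-\operatorname{sgn}u_j|\le w_j$. Replacing each $u_j$ by its sign therefore gives, with $E_n=C(w_n+A_n)$,
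$$|m_n-f(p_n)|\le E_n\ \text{ if }u_n\le0,\qquad|m_n+f(1-p_n)|\le E_n\ \text{ if }u_n>0.\tag{4}$$
The function $f$ is increasing and Lipschitz, with $f(1/2)=-\tanh\beta$ and $f(p)\le-f(1-p)$. So in all cases
$$f(p_n)-E_n\le m_n\le-f(1-p_n)+E_n.\tag{5}$$

**Initial data.** The density of $z_n(0)$ is proportional to $\operatorname{sech}^{d-1}z$. By Borel–Cantelli, $|z_n(0)|\le3\log n$ for large $n$. The sets
$$G_\delta^\pm=\{n:\pm z_n(0)\ge\delta\}$$
almost surely have density $\gamma_\delta=\mathbb P(z_1(0)\ge\delta)$, and $\gamma_\delta\uparrow1/2$ as $\delta\downarrow0$. A set of density $\gamma$ has $\gamma(1-r)n+o(n)$ elements in $[rn,n)$, uniformly in $r\in[0,1]$. Auxiliary parameters range over countable sets, so null sets can be discarded once.

**Structure of the proofs.** Appendices C and D prove Proposition 2.1 and Theorem 3.1. Appendix E treats two infinite clusters, Appendix F treats cascades, and Appendix G proves Theorem 4.2. The lemmas of Appendix H do not depend on Appendices C–G.

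## C Convergence to the Poles

*Proof of Proposition 2.1.* Use induction on $n$ and condition on the earlier tokens, which converge exponentially. Put $P=P_{n-1}$ and $M=M_{n-1}$, with $P_0=M_0=0$. Then $z_n'=F(u_n,t)$, where $F(\cdot,t)$ converges exponentially in $C^1[-1,1]$ to
$$F(u)=\frac{Pe^{\beta u}-Me^{-\beta u}+ue^{\beta u^2}}{Pe^{\beta u}+Me^{-\beta u}+e^{\beta u^2}}.$$
The numerator has positive derivative. So $F$ has at most one zero $h$, and $F'(h)>0$.

Every interior level other than $h$ is eventually crossed in only one direction. Hence $u_n$ converges, and its limit is $\pm1$ or $h$. If $h$ is interior, at most one initial value leads to $h$, because two solutions staying near it would separate exponentially. This event has probability zero.

Suppose $u_n\to1$. If $F(1)\le0$, then $F\le0$ on $[-1,1]$. In that case $z_n'$ is bounded above by an integrable function, which contradicts $z_n\to\infty$. Therefore $z_n/t\to F(1)>0$. The inequality $F(1)>0$ reads $P+1>qM$, which is $g_n>0$. The other pole is symmetric. ∎

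In particular, $D_n(\infty)<\infty$ almost surely for every $n$.

## D Transit Times

We prove Theorem 3.1 whenever the $z_n(0)$ are independent with densities of total variation at most $B$ on $\mathbb R$. The proof of Proposition 2.1 applies to such data as well.

**Step 1: Expansion.** Let $J_n(t)=\partial z_n(t)/\partial z_n(0)>0$. Then $(\log J_n)'=w_n\,\partial m_n/\partial u_n$, and
$$\frac{\partial m_n}{\partial u_n}=\beta\sum_{j\le n}a_{nj}(u_j-m_n)^2+a_{nn}\big(1+\beta u_n(u_n-m_n)\big)\ge\beta qv_n-\frac Cn.$$
Given the predecessors, $z_n(t)-z_n(0)$ is a function of $z_n(0)$ bounded by $t$, with derivative $J_n(t)-1$. Integration by parts against the density gives $\mathbb EJ_n(t)\le1+Bt$. Hence
$$X=1+\sum_{n,k\ge1}\frac{J_n(k)}{n^2k^3}\qquad\text{satisfies}\qquad\mathbb EX\le C(1+B).$$
Put $\Lambda_n=\log\big(X(n+1)(2+t)\big)$. Since $|(\log J_n)'|\le C$, we have $\log J_n(t)\le C\Lambda_n$ for all real $t\ge0$. It follows that
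$$U_n(t):=\int_0^tw_nv_n\le C\Lambda_n+\frac CnD_n(t).\tag{6}$$

**Step 2: Many tokens in transit create variance.** Fix $\eta\in(0,1/8)$ and $N\ge2$. We claim that at any time,
$$w_1\le\eta/2\ \text{ and }\ A_N>2\eta\quad\Longrightarrow\quad\sum_{j\le N}\frac{w_jv_j}j\ge\frac{c\eta^5}{\log^2N}.\tag{7}$$

For $h\in[\eta/2,\eta]$, let $n(h)$ be the least $j\ge1$ such that at least $\eta j$ of $w_1,\dots,w_j$ exceed $h$. The hypotheses give $2\le n(h)\le N$, and $n(h)$ is nondecreasing. Put $\ell=\lceil\log_2N\rceil$ and $\Delta=\eta/(2\ell)$. Among the levels $\eta/2+k\Delta$, $0\le k<\ell$, there is an $h$ with
$$n':=n(h+\Delta)\le2n(h).$$

Let $j_1<\dots<j_r$ be the indices up to $n'$ with $w_j>h+\Delta$, so that $r\ge\eta n'$. For $j\le n'$ we have $\min(j,n(h)-1)\ge j/4$. By minimality of $n(h)$, at least $j/8$ of the first $j$ tokens therefore have $w\le h$.

If two values of $w$ differ by at least $\Delta$, the corresponding values of $u$ differ by at least $\Delta/2$. The identity $v_j=j^{-2}\sum_{i<i'\le j}(u_i-u_{i'})^2$ then gives $v_{j_k}\ge k\Delta^2/(32j_k)$. Thus
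$$\sum_{j\le N}\frac{w_jv_j}j\ge\sum_{k\le r}\frac\eta2\cdot\frac{k\Delta^2}{32n'^2}\ge\frac{\eta^3\Delta^2}{128},$$
which proves (7).

Let $\mathcal B$ be the set of times in $[0,t]$ with $A_N>2\eta$. The times with $w_1>\eta/2$ have measure at most $2D_1(\infty)/\eta$. By (6) and (7),
$$|\mathcal B|\le C_\eta D_1(\infty)+C_\eta\log^3N\Big(\Lambda_N+\sum_{j\le N}\frac{D_j(t)}{j^2}\Big).\tag{8}$$

**Step 3: A recursion.** Weight $u_1,\dots,u_N$ in proportion to $e^{yu_j}$. The weighted mean is $S_N$ at $y=0$ and $m_N$ at $y=\beta u_N$. Its derivative in $y$ is the weighted variance, which is at most $v_N/q$ for $|y|\le\beta$. So $|m_N-S_N|\le Cv_N$. Using $u_N'=w_Nm_N$, we get
$$w_N=w_N(v_N+A_N+S_N^2)\le Cw_Nv_N+w_NA_N+S_Nu_N'.$$

Integrate the last term by parts and use $|S_N'|\le A_N$. Also use $\int_0^t w_NA_N\le2\eta D_N+|\mathcal B|$. This gives
$$(1-2\eta)D_N\le\frac1N\sum_{j\le N}D_j+2+CU_N+|\mathcal B|.\tag{9}$$

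Choose $\eta$ with $1/(1+\varepsilon)\le1-4\eta$. For an integer $N_0\ge1$ to be fixed, set
$$\Gamma=2\Big(1+\log X+\sum_{j\le N_0}D_j(\infty)\Big),\qquad Y=\Gamma\log(2+t).\tag{10}$$
Then $D_j(t)\le Yj^\varepsilon$ for $j\le N_0$.

Suppose this bound holds for all $j<N$, where $N>N_0$. Insert (6) and (8) into (9). The coefficient of $D_N$ on the right tends to zero as $N\to\infty$, so for large $N_0$,
$$(1-3\eta)D_N\le\frac{YN^\varepsilon}{1+\varepsilon}+C_\eta Y\log^4N\le(1-3\eta)YN^\varepsilon.$$
The required $N_0$ depends only on $\varepsilon$ and $\beta$. This closes the induction. ∎

We shall use the theorem in the form
$$\int_0^tE_n\le C\Gamma n^\varepsilon\log(2+t).\tag{11}$$
As $\varepsilon$ is arbitrary, for every $a>0$ this integral is $o(t)$ as $n\to\infty$, uniformly in $t\ge n^a$.

## E Two Infinite Clusters

In E.1–E.3 we assume that both clusters are infinite, so that (3) holds. Call token $n$ *misplaced* at time $t$ if $\operatorname{sgn}u_n(t)\ne s_n$. Let $t_N^*$ be the supremum of the times at which one of the first $N$ tokens is misplaced, or $0$ if there are none. Put
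$$i_n(t)=np_n(t)-P_n.$$

### E.1 An entropy inequality along the sequence

**Lemma E.1.** For every $N$,
$$\int_0^\infty(i_N/N)^2\,dt\le C\Gamma N^\varepsilon\log(2+t_N^*).$$

*Proof.* Write $P=P_{n-1}$ and $M=M_{n-1}$. For integers $-P\le k\le M+1$, define
$$\phi_n(k)=\tanh\Big(\frac12\log\frac{1+(k-1)/(P+1)}{1-k/(M+1)}\Big),$$
with the limiting values $\mp1$ at the two ends. Define $H_n$ on $\{-P-1,\dots,M+1\}$ by $H_n(0)=0$ and $H_n(k)-H_n(k-1)=\phi_n(k)$.

Since $P+1$ and $M+1$ are at most $n$, we have $\phi_n(k)\ge k/(2n)$ for $k\ge1$, and $-\phi_n(k)\ge(1-k)/(2n)$ for $k\le0$. Increasing $P$ or $M$ can only move the fraction inside the logarithm toward $1$. Therefore
$$H_n(i)\ge\frac{i^2}{4n},\qquad H_n\le H_{n-1}\ \text{ on the domain of }H_{n-1},\tag{12}$$
where $H_0$ is defined only at $i_0=0$, with value $0$.

If token $n$ is not misplaced, then $i_n=i_{n-1}$. Otherwise there are two cases.

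*Case $s_n=+1$.* Put $k=i_{n-1}$, so that $i_n=k-1$. Among the first $n$ tokens, $P+k$ are currently positive and $M+1-k$ are not. Condition (3) at $n$ gives $q<(M+1)/(P+1)$. Hence
$$f(p_n)=\tanh\Big(\frac12\log\frac{q(P+k)}{M+1-k}\Big)\le\phi_n(k).$$
By (4), $H_n(i_n)-H_n(i_{n-1})=-\phi_n(k)\le-z_n'+E_n$.

*Case $s_n=-1$.* Put $k=i_n=i_{n-1}+1$. The current counts are again $P+k$ and $M+1-k$. Now (3) gives $1/q>(M+1)/(P+1)$, so $-f(1-p_n)\ge\phi_n(k)$. By (4), $H_n(i_n)-H_n(i_{n-1})=\phi_n(k)\le z_n'+E_n$.

Together with (12), this shows that for almost every $t$,
$$H_n(i_n)-H_{n-1}(i_{n-1})\le\frac d{dt}(-s_nz_n)_++E_n.$$
Sum over $n\le N$ and integrate over $[0,t_N^*]$. If $t_N^*>0$, each $(-s_nz_n)_+$ vanishes at $t_N^*$, so the derivative terms contribute at most zero. Also $i_N=0$ after $t_N^*$. Now apply (11) and (12). ∎

### E.2 A bound on the time horizon

**Lemma E.2.** For large $N$, we have $t_N^*\le N^6$.

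*Proof.* Write $t^*=t_N^*$ and assume $t^*>0$. At any time, the first misplaced token $n$ has $i_n\ne0$. By Lemma E.1, the times at which one of the first $N$ tokens is misplaced have measure at most $C\Gamma N^4\log(2+t^*)$. At all other times, (4) gives $s_jz_j'\ge g_j/N-E_j$ for $j\le N$. Thus
$$s_jz_j(t^*)\ge\frac{g_jt^*}N-|z_j(0)|-C\Gamma N^4\log(2+t^*).\tag{13}$$
It suffices to find $j\le N$ with $g_j\ge g_*$ and $|z_j(t^*)|\le C$, where $g_*>0$ depends only on $\beta$. We require $g_*\le(1-q)/2$ and restrict it further below.

Some $n\le N$ has $z_n(t^*)=0$ and $s_nz_n'(t^*)\ge0$. If $g_n\ge g_*$, take $j=n$.

Otherwise, say $s_n=+1$. Since $m_n=S_n$ when $u_n=0$, we have $S_n(t^*)\ge0$. On the other hand, $P_n-qM_n<g_*$ and $P_n\ge1$ give $P_n/M_n<2q/(1+q)<1$. So $(P_n-M_n)/n\le-c_1$ for some $c_1=c_1(\beta)>0$.

All $j\le n$ satisfy $s_ju_j(t^*)\ge0$, and hence $|u_j-s_j|\le w_j$ at $t^*$. It follows that $A_n(t^*)\ge c_1$. Therefore at least $c_1n/2$ indices $j\le n$ have $w_j(t^*)\ge c_1/2$. We finish by showing that fewer than $c_1n/2$ indices $j\le n$ have $g_j<g_*$.

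If $q$ is rational, the positive numbers $g_j$ are bounded away from zero, and we take $g_*$ below this bound.

If $q$ is irrational, fix an integer $\ell>4/c_1$. Take $g_*$ smaller than all $|k-ql|$ with integers $1\le k\le\ell$ and $0\le l\le\ell$. Then $g_j<g_*$ forces $j>\ell$. For two such indices $j<j'$ of the same sign, $g_{j'}-g_j=k-ql$ with $k\ge1$ and $k+l=j'-j$, which forces $j'-j>\ell$. So there are at most $2n/\ell<c_1n/2$ such indices. ∎

### E.3 Equal densities and logarithmic depth

The two lemmas give
$$\int_0^\infty\big(p_n(t)-P_n/n\big)^2dt\le n^{o(1)}.\tag{14}$$

**Densities.** Fix a small $\eta>0$, and take $\delta$ small with $1/2-\gamma_\delta<\eta/2$. Apply Lemma H.3 to the tokens of $G_\delta^\pm$ in $[\eta n,n]$. For large $n$, it gives $|p_n-1/2|\le\eta$ throughout $[t_0,(\eta n)^{a_0}]$. By (14), $|P_n/n-1/2|\le2\eta$ for large $n$. Hence $P_n/n\to1/2$, which proves the almost sure part of Theorem 2.2.

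**Depth.** By (4), for almost every $t$,
$$|z_n|'\ge\tanh\beta-C|p_n-1/2|-E_n.\tag{15}$$
Integrate, using (11), (14), $P_n/n\to1/2$ and Cauchy–Schwarz. This gives $|z_n(t)|\ge(\tanh\beta-o(1))t$ uniformly for $t\ge n^{a_0}$.

Combine this with Lemma H.3. For any $R\ge R_0$ and small $\delta$, there is $t_0$ such that all large $n\in G_\delta^\pm$ satisfy $\pm z_n\ge R$ for every $t\ge t_0$. Take $R$ large and $\delta$ small. Then, for large $n$ and $t\ge t_0$, we have $v_n\ge1/4$ and $C|p_n-1/2|\le\frac12\tanh\beta$.

Inequality (6) now gives $D_n(t)\le C'\log(1+n+t)$ for large $n$, with a random constant $C'$. The finitely many other $n$ are covered by $D_n(\infty)<\infty$. So (15) yields, for large $n$ and $t\ge t_0$,
$$|z_n(t)|\ge\tfrac12(t-t_0)\tanh\beta-C''\log(1+n+t).$$
This proves Theorem 4.1(1).

### E.4 Positive probability

Apply Lemma H.2(b) with $R=R_0$, $\eta=\eta_0/2$ and $k_0=0$. The prefix conditions and conclusions (i)–(iii) hold together with positive probability.

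On this event, for every $n\in G_\delta^\pm$, at least $(1/2-\eta_0)n$ of the first $n$ indices belong to the same set $G_\delta^\pm$. By induction on $n$ and Lemma H.1, these tokens keep $\pm z_n\ge R_0$ for all $t\ge t_0$. So both clusters are infinite.

If instead the first $k\ge1/q$ tokens start with $u_j>0$, they stay positive by (2). Then $qP_k\ge M_k+1$, and a cascade occurs. This event and its mirror image have positive probability, which completes the proof of Theorem 2.2. ∎

## F The Depth of a Cascade

### F.1 Two comparison lemmas

**Lemma F.1 (Upper bound).** Suppose $s_n=+1$ for all $n>n_1$. Let $\gamma\in[1/2,1]$. Suppose that a possibly empty set $G$ of density $1-\gamma$ consists of tokens that are positive for all $t\ge t_0$. Then $T_L=O(L^a)$ for every $a>\alpha(\gamma)$.

*Proof.* We show that, for some $W\ge1$, every $n>n_1$ has $u_n(t)\ge\kappa$ for $t\ge\tau_n:=Wn^a$.

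Assume this for the indices below $n$. At a time $t'\ge t_0$, put $r=\min\{1,(t'/\tau_n)^{1/a}\}$. The tokens in $(n_1,rn)$ and those in $G$ are positive. Thus $p_n\ge1-\gamma+\gamma r-o(1)$. By (5), (11) and $|z_n(0)|=O(\log n)$, for $t\ge\tau_n$,
$$z_n(t)\ge\tau_nI_\gamma(a)+(t-\tau_n)-o(t)\ge\big(I_\gamma(a)-o(1)\big)t.$$
The error tends to zero as $n\to\infty$, uniformly in $W\ge1$ and $t\ge\tau_n$.

Since $I_\gamma(a)>0$, the induction step holds for all $n>N$, with $N$ independent of $W$. Finally choose $W$ to cover $n_1<n\le N$. ∎

**Lemma F.2 (Lower bound).** Let $G$ have density $\gamma>q/(1+q)$, and let $0<a_1<b_1$. Suppose every large $n\in G$ has $z_n<0$ on $[n^{a_1},n^{b_1}]$. Then for every $b<\alpha(\gamma)$ there is $W>0$ such that every large $n\in G$ has $z_n<0$ on $[n^{a_1},Wn^b]$.

*Proof.* We may assume $b>b_1$, and we delete the finitely many exceptions from $G$. Put $\tau_n=N^{b_1}(n/N)^b$. We show that $z_n<0$ on $[n^{a_1},\tau_n]$ for $n\in G$, provided $N$ is large. For $n\le N$ this holds because $\tau_n\le n^{b_1}$.

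Let $n>N$, and assume the claim for smaller indices. Suppose the first zero $t$ of $z_n$ after $n^{a_1}$ satisfies $t\le\tau_n$. Then $t>n^{b_1}$.

For $t'\in[n^{a_1},t]$, put $r=(t'/\tau_n)^{1/b}$. The tokens of $G\cap[rn,n)$ are negative at time $t'$, so $p_n\le1-\gamma+\gamma r+o(1)$. By (4), (11) and $n^{a_1}=o(t)$,
$$0=z_n(t)\le\int_0^tf\big(1-\gamma+\gamma(t'/\tau_n)^{1/b}\big)dt'+o(t)\le\big(I_\gamma(b)+o(1)\big)t.$$
The last step holds because the integrand is increasing. The error tends to zero as $n\to\infty$, uniformly in $N<n$. Since $I_\gamma(b)<0$, this is a contradiction for large $N$. ∎

*Proof of Theorem 4.1(2) and (3).* By Lemma H.3, Lemma F.2 applies to $G_\delta^-$ with $a_1=a_0/2$ and $b_1=a_0$. By symmetry it also applies to $G_\delta^+$. So for each $b<\alpha(\gamma_\delta)$, all large $n\in G_\delta^\pm$ have their initial sign on $[t_0,Wn^b]$.

Since $\alpha(\gamma_\delta)\to\alpha_-$ as $\delta\to0$, this proves (3). It also proves the lower bound in (2), because each of $G_\delta^\pm$ meets $[L/2,L]$ for large $L$. The upper bound is Lemma F.1 with $G$ empty and $\gamma=1$. ∎

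### F.2 The exponent $\alpha_-$ is attained

Repeat the construction of E.4 with $k_0\ge1/q$ and the first $k_0$ signs positive. A cascade toward $\xi$ occurs. As before, all tokens of $G_\delta^+$ keep $z_n\ge R_0$ for $t\ge t_0$.

Let $\delta'<\delta$. By Lemma H.2(a), all large $n\in G_{\delta'}^+$ have $z_n\ge R_0$ at some common time $t_0'\ge t_0$. Lemma H.1 then keeps them there. Apply Lemma F.1 with $\gamma=1-\gamma_{\delta'}$ and let $\delta'\to0$. This gives $T_L\le L^{\alpha_-+o(1)}$, which matches the lower bound. ∎

### F.3 The exponent $\alpha_+$ is attained

We construct a cascade toward $-\xi$ that is later reversed by a cascade toward $\xi$.

**Step 1: The event.** Fix $\alpha_-<a<b<\alpha_+$ and put
$$\mu=\min\{I_{1/2}(a),-I_1(b)\}>0.$$
Fix $0<\varepsilon<\min(a,1/2)$, with $N_0$ as in (10). Let $\eta$ be small in terms of $\mu$ and $\beta$.

Choose $k\ge\max(1/q,N_0)$. Choose $k'$ with $f(k'/(k+k'+1))\ge1/2$, and put $k_0=k+k'$. Take $\delta,t_0,n_0,Z_0$ from Lemma H.2(b) with $R=R_0$.

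Prescribe $k$ plus signs, then $k'$ minus signs, then alternating signs up to $n_0$. Condition $z_j(0)$ to lie in $[Z_0,Z_0+1]$ for the plus signs and in $[-Z-1,-Z]$ for the minus signs. The number $Z\ge\max(Z_0,2R_0)$ will be chosen last. This conditioning has positive probability and forces a cascade toward $\xi$.

The conditioned densities have total variation bounded independently of $Z$. The first $k$ tokens satisfy $z_j'\ge\tanh Z_0$. So (10) and Markov's inequality give $\Gamma\le\Gamma_0$ with conditional probability at least $3/4$, where $\Gamma_0$ does not depend on $Z$. We work on the event that this bound and (i)–(iii) of Lemma H.2(b) hold. Its conditional probability is at least $1/2$.

**Claim.** There are $W'\ge W\ge1$ and $Z$ such that, with $\sigma_n=Wn^a$ and $\tau_n=W'n^b$, every $n>k$ has $z_n\le-R_0$ on $[\sigma_n,\tau_n]$. If $n\in G_\delta^-$, this holds on all of $[t_0,\tau_n]$.

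**Step 2: The prefix.** The initially negative prefix tokens satisfy $z_n\le-R_0$ until time $Z/2$. Let $k_0<n\le n_0$, and suppose all tokens in $(k,n)$ are negative on $[W_{n-1},Z/2]$, starting from $W_{k_0}=0$. On that interval, (5) gives $z_n'\le-1/2+E_n$. By (11), $z_n\le-R_0$ on $[W_n,Z/2]$ for some $W_n\ge W_{n-1}$ independent of $Z$.

Choose $W\ge\max(1,t_0,W_{n_0})$, independent of $Z$, so large that
$$3\log n+2t_0+R_0+\int_0^tE_n\le\eta t\qquad\text{for all }n\ge1,\ t\ge\sigma_n.\tag{16}$$
Then choose $W'$ with $W/W'\le\min(\eta,\eta^b)$, and finally $Z\ge2\tau_{n_0}$. The claim now holds for $k<n\le n_0$.

**Step 3: The first cascade reaches token $n$.** Let $n>n_0$, and assume the claim for smaller indices. For $t'\in[t_0,\sigma_n]$, put $r=(t'/\sigma_n)^{1/a}$.

Every $j\ge\eta n$ satisfies $j>k$ and $\tau_j\ge\sigma_n$. So $z_j(t')\le-R_0$ for every $j\in[\eta n,n)$ with $j\le rn$ or $j\in G_\delta^-$. By (i), there are at least $((1+r)/2-C\eta)n$ such indices. Then (5), (iii) and (16) give
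$$z_n(\sigma_n)\le-\big(I_{1/2}(a)-C\eta\big)\sigma_n\le-(\mu-C\eta)\sigma_n.$$
If $n\in G_\delta^-$, then (ii) and Lemma H.1 also give $z_n\le-R_0$ on $[t_0,\sigma_n]$, since $C\eta\le\eta_0$.

**Step 4: The second cascade has not yet arrived.** For $t'\in[\sigma_n,\tau_n]$, put $r=(t'/\tau_n)^{1/b}$. All $j>k$ in $[rn,n)$ are negative, so $p_n\le r+C\eta$. As long as $z_n<0$, (4) gives $z_n'\le f(r)+C\eta+E_n$.

Since $f(r)$ increases with time, its average over $[\sigma_n,t]$ is at most its average over $[\sigma_n,\tau_n]$. The latter is at most $-\mu+\eta$, because $\sigma_n\le\eta\tau_n$. Hence
$$z_n(t)\le-(\mu-C\eta)t\le-\eta t\le-R_0.$$
Thus $z_n$ cannot reach zero by time $\tau_n$, and the claim follows.

Now Lemma F.2 applies with $G=\mathbb N$, any $a_1\in(a,b)$, and $b_1=b$. It gives $T_L\ge L^{\alpha_+-o(1)}$. This completes the proof of Theorem 4.1. ∎

## G A Second Positive Eigenvalue

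*Proof of Theorem 4.2.* Constants here may depend on all weights and on $\kappa$. Write $x_n=(\cos\varphi_n,\sin\varphi_n)$. Then
$$\varphi_n'=-m_n\sin\varphi_n+\lambda h_n\cos\varphi_n,\qquad m_n=\sum_ja_{nj}\cos\varphi_j,\quad h_n=\sum_ja_{nj}\sin\varphi_j,$$
with $c/n\le a_{nj}\le C/n$.

We have $(\sin\varphi_n)'\ge-\sin\varphi_n$ while the first $n$ sines are positive. So all tokens stay in the open upper half-circle. In the same way, the first $k$ cosines stay positive.

**Convergence.** The first token solves $\varphi_1'=-(1-\lambda)\sin\varphi_1\cos\varphi_1$ and converges to $\xi$. If all predecessors of token $n\ge2$ converge to $\xi$, then
$$\varphi_n'=-\big[1-a_{nn}+(1-\lambda)a_{nn}\cos\varphi_n\big]\sin\varphi_n+o(1).$$
Choose $k$ so that $a_{nn}\le1/4$ for $n>k$. The bracket is then bounded below by a positive constant, both for $n\le k$ and for $n>k$.

For $n>k$ we also have $m_n\ge1/3$ eventually. This gives $\varphi_n'\le-\frac13\sin\varphi_n$ on $[\pi/2,\pi)$, so $\varphi_n$ does not accumulate at $\pi$. Hence $\varphi_n\to0$.

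**Depth.** Fix $\varphi_*\in(0,\pi/4)$ with $\cos\varphi_*\ge\kappa$. Let $t_n$ be the last time at which some $j\le n$ has $\varphi_j\ge\varphi_*$, or $0$ if there is none. We may assume that $t_n>0$ for large $n$, since otherwise $T_L=0$.

Take $\eta$ small and $n<l\le(1+\eta)n$. The indices in $(n,l]$ receive total attention at most $C\eta$. So for $t\ge t_n$,
$$m_l\ge\tfrac12,\qquad\lambda h_l\le\tfrac{1+\lambda}2\,m_l\tan\varphi_*.$$
It follows that $\varphi_l'\le-c$ on $[\varphi_*,\pi/2]$. On $[\pi/2,\pi)$, the angle $\psi=\pi-\varphi_l$ satisfies
$$\psi'\ge\tfrac12\sin\psi+\lambda h_l\cos\psi.$$

Some $j\le n$ has $\varphi_j(t_n)=\varphi_*$, and all speeds are at most $2$. So $h_l\ge c/n$ on $[t_n,t_n+\varphi_*/4]$. At the end of this interval $\psi\ge c/n$, and $\psi$ then grows exponentially until it reaches $\pi/2$. Therefore
$$t_{\lfloor(1+\eta)n\rfloor}\le t_n+C\log n.$$
Iterating gives $T_L\le t_L=O(\log^2L)$. ∎

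## H Technical Lemmas

**Lemma H.1 (Half of the tokens hold a pole).** There are $R_0,c_0>0$ and $\eta_0\in(0,1/8)$ with the following property. If $z_n\ge R_0$ and at least $(1/2-\eta_0)n$ of $z_1,\dots,z_n$ are at least $R_0$, then $z_n'\ge c_0$. The mirror statement also holds.

*Proof.* Put $\rho=\tanh R_0$. Each of these indices contributes at least $\rho e^{\beta\rho^2}$ to the numerator of (2), and every other index contributes at least $-1$. The numerator divided by $n$ is thus at least
$$(1/2-\eta_0)\rho e^{\beta\rho^2}-(1/2+\eta_0).$$
This tends to $(e^\beta-1)/2>0$ as $\rho\to1$ and $\eta_0\to0$. The denominator is at most $ne^\beta$. ∎

**Lemma H.2 (Separation at fixed depth).** Let $R>0$, and let $\delta>0$ satisfy $\gamma_\delta>1/4$. There is $t_0=t_0(\delta,R)$ with the following properties.

(a) For each fixed $t\ge t_0$, almost surely $\pm z_n(t)\ge R$ for all large $n\in G_\delta^\pm$.

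(b) Let $k_0\ge0$ and $\eta\in(0,1/8)$, with $1/2-\gamma_\delta\le\eta/2$. Take $n_0\ge(k_0+1)/\eta$ and $Z_0\ge1$ sufficiently large. Fix any $z_1(0),\dots,z_{n_0}(0)$ of modulus at least $Z_0$ whose signs alternate after index $k_0$. Then, with probability at least $3/4$ over the remaining tokens:

- (i) $\big|\#(G_\delta^\pm\cap[1,n])-n/2\big|\le\eta n+k_0+1$ for all $n$;
- (ii) $\pm z_n(t_0)\ge R$ for all $n\in G_\delta^\pm$;
- (iii) $|z_n(0)|\le3\log n$ for all $n>n_0$.

*Proof.* Compare (2) with the symmetrized system
$$\hat z_n'=\frac{\sum_{j\le n}\hat u_j\sinh(\beta\hat u_n\hat u_j)}{\sum_{j\le n}\cosh(\beta\hat u_n\hat u_j)},\qquad\hat u_n=\tanh\hat z_n,\quad\hat z_n(0)=z_n(0).$$
It preserves signs. The moduli $|\hat z_n|$ are nondecreasing and depend only on the initial moduli.

Suppose token $n$ and at least $n/4$ of the first $n$ tokens have initial modulus at least $\delta$. Then $|\hat z_n|'\ge c_\delta>0$. Set $t_0=(R+1)/c_\delta$.

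The right side of (2), evaluated at $\hat u$, differs from $\hat z_n'$ by at most $C\zeta_n$, where
$$\zeta_n=\Big|\frac1n\sum_{j\le n}\hat u_j\cosh(\beta\hat u_n\hat u_j)\Big|+\Big|\frac1n\sum_{j\le n}\sinh(\beta|\hat u_n|\hat u_j)\Big|.$$
Given the initial moduli, both sums are sums of independent fair signs with bounded coefficients. Hence $\epsilon_n=\int_0^t\zeta_n$ satisfies $\mathbb E\epsilon_n^4\le Ct^4/n^2$. The differences $\Delta_n=|u_n-\hat u_n|\le2$ obey
$$\Delta_n(t')\le C\epsilon_n+C\int_0^{t'}\Big(\Delta_n+\frac1n\sum_{j\le n}\Delta_j\Big),\qquad t'\le t.\tag{17}$$

(a) Almost surely $\epsilon_n\to0$. Take the upper limit in (17), using the reverse Fatou lemma. Gronwall's inequality gives $\limsup_n\Delta_n(t)=0$. Since $\pm\hat z_n(t)\ge R+1$ for large $n\in G_\delta^\pm$, the claim follows.

(b) Properties (i) and (iii) fail with probability tending to zero as $n_0\to\infty$. This follows from Hoeffding's inequality, the exponential tail of $z_n(0)$, and a union bound.

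For (ii), take $t=t_0$. On $[0,t_0]$, for $j\le n_0$, both $u_j$ and $\hat u_j$ lie within $\omega=2e^{-2(Z_0-t_0)}$ of their initial sign. So $\Delta_j\le\omega$. By alternation, these indices contribute at most $C(\omega+(k_0+1)/n_0)$ to $\zeta_n$ for $n>n_0$.

The other indices obey the fourth-moment bound, which is summable over $n>n_0$. Hence $\sup_{n>n_0}\epsilon_n\to0$ in probability as $n_0,Z_0\to\infty$, uniformly in the prefix. By (17) and Gronwall's inequality, the same holds for $\sup_n\Delta_n(t_0)$.

Together with (i), this gives (ii) for $n>n_0$. For $n\le n_0$, it holds once $Z_0\ge R+t_0$. ∎

**Lemma H.3 (A first polynomial holding time).** There is $a_0=a_0(\beta)>0$ with the following property. Let $R\ge R_0$ and $\gamma_\delta>1/2-\eta_0/2$. Then there is $t_0$ such that, almost surely, all large $n\in G_\delta^\pm$ satisfy $\pm z_n\ge R$ on $[t_0,n^{a_0}]$.

*Proof.* Put $r=\eta_0/2$, and choose $a>0$ so small that $c_0r^a>1-r^a$. By Lemma H.2(a), there are $t_0$ and $n_1$ with $z_n(t_0)\ge R+1$ for all $n\in G:=G_\delta^+\cap(n_1,\infty)$. Choose $n_2$ so that $G\cap[rn,n)$ has at least $(1/2-\eta_0)n$ elements whenever $n>n_2$.

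We show by induction on $n\in G$ that $z_n\ge R$ on $[t_0,t_0+(n/n_2)^a]$. For $n\le n_2$, this follows from $|z_n'|\le1$.

For $n>n_2$, the induction hypothesis and Lemma H.1 give $z_n'\ge c_0$ during the first fraction $r^a$ of the interval. The resulting gain exceeds the largest possible loss during the remaining fraction $1-r^a$. This closes the induction.

Take $a_0=a/2$. The set $G_\delta^-$ is symmetric. ∎
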